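\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bu}{\bm{u}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\Var}{\operatorname{Var}}

\title{The List-Recovery Lower Bound for Random Linear Codes:\\
A Short Proof by Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

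\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Resch and Yuan's lower bound on the
list-size for list-recovery of random linear codes. Fix a prime power $q$, an
input list-size $1\le\ell<q$, a radius $0<\rho<1-\ell/q$ and $\delta>0$. For
every sufficiently small fixed $\eps>0$, a random linear code over $\F_q$ whose
rate $R$ is $\eps$ below capacity has, with probability exponentially close to
$1$ in the block-length, an output list of size at least
$\lfloor(\log_q\binom q\ell-R)/\eps-\delta\rfloor$. This is one more than the
bound in their theorem.

The original proof estimates the entropy of every linear image of a certain
random vector, through a normal form and a case analysis. We show that, by
submodularity and permutation symmetry, only two explicit images need to be
examined. Each takes a few lines. A second moment computation, which we include,
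finishes the proof.
\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{linear code} is a subspace $\cC\le\F_q^n$, and its \emph{rate} is
$\dim(\cC)/n$. One measure of how well its codewords are spread out is
\emph{list-recovery}. A receiver holds a set $S_t$ of $\ell$ candidate symbols
for each position $t$, and wants all the codewords that miss these sets in at
most a $\rho$ fraction of the positions. If there are always fewer than $L$ such
codewords, the code is \emph{$(\rho,\ell,L)$-list-recoverable}. The case
$\ell=1$ is list-decoding.

For $0<\rho<1-\ell/q$, the supremum of the rates at which $L$ can stay bounded
as $n$ grows is the \emph{capacity} $1-h_{q,\ell}(\rho)$, where
\[
  h_{q,\ell}(\rho)=\rho\log_q\frac{q-\ell}{\rho}
  +(1-\rho)\log_q\frac{\ell}{1-\rho}\ .
\]

\paragraph{Random Linear Codes.}
How large are the output lists of a typical linear code whose rate is $\eps$
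below capacity? Resch and Yuan~\cite{RY} proved a lower bound of order $1/\eps$
with an explicit leading constant, and conjectured that it is tight. The purpose
of this paper is to give a much simpler proof of their bound.

\subsection{Our Results}

\begin{theorem}[List-Recovery Lower Bound]\label{thm:intro}
Fix a prime power $q$, an integer $1\le\ell<q$, a radius $\rho\in(0,1-\ell/q)$
and $\delta>0$. For every sufficiently small fixed $\eps>0$, a random linear
code in $\F_q^n$ of rate $R=1-h_{q,\ell}(\rho)-\eps$ is, with probability
$1-q^{-\Omega(n)}$, not $(\rho,\ell,N)$-list-recoverable, where
\[
  N=\left\lfloor\frac{\log_q\binom q\ell-R}{\eps}-\delta\right\rfloor
   =\left\lfloor\frac{\log_q\binom q\ell-(1-h_{q,\ell}(\rho))}{\eps}
     -\delta\right\rfloor+1\ .
\]
\end{theorem}

The main theorem of Resch and Yuan~\cite[Theorems~1.1 and~3.1]{RY} has the same
hypotheses, with list-size $N-1$ and probability $1-o(1)$. It follows at once
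from Theorem~\ref{thm:intro}. The extra codeword is a by-product, and our main
contribution is the proof. It uses only textbook facts about entropy and sums of
independent random variables.

\subsection{Techniques}\label{subsec:techniques}

Write a list of codewords as the columns of a matrix. Mosheiff et
al.~\cite{MRRSW} showed that a random linear code of rate $R$ is likely to
contain a matrix with a prescribed row distribution if \emph{every} nontrivial
linear image of that distribution has entropy greater than $1-R$ per dimension.
For list-recovery, Resch and Yuan take the row $\vec\bu$ to consist of
independent noisy samples from one random $\ell$-set $\bS$.

The difficulty lies in handling every linear image. In~\cite[Lemma~3.3]{RY} the
linear map is row-reduced, and its output coordinates are split into blocks
according to the supports of the non-pivot columns. If all blocks are small, a
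separate claim on the entropy of sums supplies a gain from each. If some block
is large, Fano's inequality supplies the gain, in two subcases.

We instead locate the worst image before estimating anything. Translating the
input lists moves any one word of an output list to $\vec0$, so only the
differences $\bu_i-\bu_j$ matter. Their linear images correspond to subspaces of
the sum-zero hyperplane $V\le\F_q^N$. Since entropy is submodular, the subspaces
with the least entropy per dimension are closed under sums. Hence there is a
unique largest one, and it is invariant under permutations of the coordinates.
But a nonzero invariant subspace of $V$ is either $V$ itself or the line of
constant vectors. So two entropies remain to be estimated. The normal form, the
blocks, the claim on sums and the case analysis on block sizes are no longer
needed.

\subsection{Related Work}

\paragraph{List Size Lower Bounds.}
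Guruswami and Narayanan~\cite{GN} used the second moment method to show that
list-decoding random linear codes requires lists of size $\Omega(1/\eps)$.
Guruswami et al.~\cite{GLMRSW} obtained the leading constant $h_{q,1}(\rho)$.
They introduced the row reduction and block decomposition, which~\cite{RY}
extends to all $\ell$. Yuan and Zhu~\cite{YZ} use the same decomposition in
their recent lower bounds for average-radius list-decoding. Epelbaum, Leonov and
Mosheiff~\cite{ELM} give an elementary construction of bad lists from scalar
multiples of codewords. It addresses a different regime, namely list-decoding
with $q$ growing with the list-size. For general $\ell$, the argument
of~\cite{RY} is the only earlier proof of their theorem that we know.

\paragraph{List Size Upper Bounds.}
For fixed $q,\ell,\rho$, Doron et al.~\cite{DMRR} proved that lists of size
$O(1/\eps)$ suffice. For $\ell=1$, Yuan and Zhu~\cite{YZ} and Silas~\cite{Sil}
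showed that the list-size is $\zeta+O(1)$, where $\zeta=h_{q,1}(\rho)/\eps$.
Silas further showed that for small $\eps$ the largest list has size
$\lfloor\zeta\rfloor$ or $\lfloor\zeta\rfloor+1$ with high probability.%
\footnote{We did not have access to the full text of~\cite{Sil}, so we compare
only with its stated results.}
In that case our $N$ equals $\lfloor\zeta+1-\delta\rfloor$, and we claim no new
bound.

\paragraph{Sources of the Ingredients.}
The distribution of $\vec\bu$, and the use of Fano's inequality to recover
$\bS$, are taken from~\cite{RY}. Passing to differences is standard; it appears
in~\cite[Section~4]{RY} and in the upper bound of~\cite{YZ}.
Lemma~\ref{lem:second} is a variant of one direction of the threshold theorem
of~\cite{MRRSW}, proved by the same method. Taking the largest extremal subspace
is a classical device, familiar from the Harder--Narasimhan
filtration~\cite{HN} and related to the critical subspaces of Brascamp--Lieb
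theory~\cite{BCCT}. Potential functions on subspaces are also central to the
threshold theory of Levi, Mosheiff and Shagrithaya~\cite{LMS}, and the
permutation-invariant subspaces of $\F_q^N$ are well known. What we add is the
observation that the extremal device and symmetry together remove the hard part
of the list-size lower bound.

\subsection{Open Problems}

We do not address the following questions.
\begin{itemize}
\item Is the leading constant in Theorem~\ref{thm:intro} optimal for $\ell\ge2$,
as conjectured in~\cite{RY}?
\item The distributions behind the average-radius lower bounds of~\cite{YZ} are
invariant under a smaller group of permutations. Does the same approach shorten
those proofs?
\end{itemize}

\subsection{Organization}

Section~\ref{sec:prelims} fixes notation and proves the second moment lemma.
Section~\ref{sec:list-rec} derives the theorem from an entropy bound, which is
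proved in Section~\ref{subsec:abundance}.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Miscellaneous Notations.}
We write $[n]=\{1,\dots,n\}$, and $\binom{\F_q}{\ell}$ for the family of
$\ell$-subsets of $\F_q$. The standard basis vectors are $\vec e_i$, the
all-ones vector is $\vec1$, and
$\langle\vec w,\vec u\rangle=\sum_iw_iu_i$. Boldface indicates a random
variable. For a matrix $M$, the notation $M\subseteq\cC$ means that every column
of $M$ is in $\cC$.

\paragraph{Coding Theory Terminology.}
For $\vec x\in\F_q^n$ and $\vec S\in\binom{\F_q}{\ell}^n$, let
$d(\vec x,\vec S)=\frac1n|\{t:x_t\notin S_t\}|$. Thus $\cC$ fails to be
$(\rho,\ell,N)$-list-recoverable exactly when, for some $\vec S$, there are $N$
distinct codewords $\vec c$ with $d(\vec c,\vec S)\le\rho$.

A \emph{random linear code} of rate $R\in(0,1)$ is a uniformly random subspace
of $\F_q^n$ of dimension $\lfloor Rn\rfloor$. In the proofs we use instead the
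kernel $\bm\cC$ of a uniformly random $m\times n$ matrix, where
$m=n-\lfloor Rn\rfloor$. The matrix has rank $m$ except with probability at most
$q^{m-n}=q^{-\Omega(n)}$, and conditioned on this its kernel is uniform. So our
results hold in both models. For a fixed subspace $U\le\F_q^n$,
\begin{equation}\label{eq:contain}
  \Pr[U\subseteq\bm\cC]=q^{-m\dim U}\ .
\end{equation}

\subsection{Information-Theoretic Concepts}

$H_q$ denotes Shannon entropy with logarithms to base $q$. We use the chain
rule, the inequality $H_q(\bx|\bz)\le H_q(\bx|g(\bz))\le H_q(\bx)$ for any
function $g$, and \emph{Fano's inequality}~\cite[Chapter~2]{CT}. The latter says
that if $\bx$ takes at most $K$ values and $p=\Pr[g(\bz)\ne\bx]$, then
\[
  H_q(\bx|\bz)\le p\log_q\tfrac1p+(1-p)\log_q\tfrac1{1-p}+p\log_qK\ .
\]
We also use \emph{Hoeffding's inequality}~\cite{Hoe}: a sum of $N$ independent
$[-1,1]$-valued variables, each with mean $\beta>0$, is nonpositive with
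probability at most $e^{-\beta^2N/2}$.

\subsection{Thresholds}

\begin{definition}[Abundance]
A random row vector $\vec\by\in\F_q^b$ is \emph{abundant at rate $R$} if
$H_q(\vec\by A)>(1-R)r$ for every $r\in[b]$ and every $A\in\F_q^{b\times r}$ of
rank $r$.
\end{definition}

\begin{lemma}[cf.~\cite{MRRSW}]\label{lem:second}
Fix $R\in(0,1)$ and a random vector $\vec\by\in\F_q^b$ that is abundant at rate
$R$. Let the rows of $\bY\in\F_q^{n\times b}$ be independent copies of
$\vec\by$, and let $\cB_n\subseteq\F_q^{n\times b}$ satisfy
$\Pr[\bY\in\cB_n]=\Omega(1)$ as $n\to\infty$. Then with probability
$1-q^{-\Omega(n)}$, a random linear code of rate $R$ contains a matrix of rank
$b$ from $\cB_n$.
\end{lemma}

\begin{proof}
Below, $A$ and $A'$ denote $b\times r$ matrices of rank $r$, with $r\in[b]$.
There are $O(1)$ of these, so we can fix $\gamma>0$ with
$H_q(\vec\by A)\ge(1-R)r+2\gamma$ for all of them. Call $M\in\F_q^{n\times b}$
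\emph{typical} if it has rank $b$ and
\begin{equation}\label{eq:typical}
  \Pr[\bY A=MA]\le q^{-mr-\gamma n}\qquad\text{for all $r$ and $A$.}
\end{equation}
Let $\mu$ be the law of $\bY$. A matrix $M$ drawn from $\mu$ is typical with
probability $1-o(1)$. Indeed, $-\log_q\Pr[\bY A=MA]$ is then a sum of $n$
i.i.d.\ bounded variables of mean $H_q(\vec\by A)$, one for each row of $M$.
Since $m\le(1-R)n+1$, the law of large numbers gives~\eqref{eq:typical}. As for
the rank, for each nonzero column vector $\vec a$ the variable $\vec\by\vec a$
has positive entropy, so
$\Pr[\bY\vec a=\vec0]=\Pr[\vec\by\vec a=0]^n=o(1)$.

Let $\cG$ be the set of typical matrices in $\cB_n$, and put
\[
  \bZ=q^{mb}\sum_{M\in\cG}\mu(M)\,\mathbf 1[M\subseteq\bm\cC]\ .
\]
Write $r(M,M')$ for the dimension of the intersection of the column spaces of
$M$ and $M'$. By~\eqref{eq:contain},
\[
  \E[\bZ]=\mu(\cG)=\Omega(1)\ ,\qquad
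  \Var[\bZ]=\sum_{M,M'\in\cG}\mu(M)\mu(M')\bigl(q^{m\,r(M,M')}-1\bigr)\ .
\]
Pairs with $r(M,M')=0$ contribute nothing. If $r(M,M')=r\ge1$, a basis of the
intersection gives $A,A'$ with $MA=M'A'$. For fixed $M,A,A'$, the matrices
$M'\in\cG$ solving this equation have total mass at most $q^{-mr-\gamma n}$: if
there are any, apply~\eqref{eq:typical} to one of them and to $A'$. Summing over
$r,A,A'$ and then over $M$ gives $\Var[\bZ]=O(q^{-\gamma n})$. By Chebyshev's
inequality, $\Pr[\bZ=0]=O(q^{-\gamma n})$.
\end{proof}

\section{Lower Bound on List-Size for List-Recovery}\label{sec:list-rec}

Fix a prime power $q$, an integer $1\le\ell<q$, a radius $\rho\in(0,1-\ell/q)$
and $\delta>0$. Abbreviate
\[
  h=h_{q,\ell}(\rho)\ ,\qquad \kappa=\log_q\binom q\ell-1+h\ .
\]
Here $0<h<1$, and $\kappa\ge h>0$ because $\binom q\ell\ge q$. In this notation
Theorem~\ref{thm:intro} reads as follows.

\begin{theorem}\label{thm:main}
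There is $\eps_0=\eps_0(q,\ell,\rho,\delta)>0$ such that, for each fixed
$\eps\in(0,\eps_0)$, a random linear code in $\F_q^n$ of rate $1-h-\eps$ is not
$(\rho,\ell,\lfloor\kappa/\eps-\delta\rfloor+1)$-list-recoverable with
probability $1-q^{-\Omega(n)}$.
\end{theorem}

We use the distribution of~\cite[Definition~3.2]{RY}, followed by taking
differences.

\begin{definition}[The bad distribution]\label{def:bad}
Let $N\ge2$. Choose $\bS\in\binom{\F_q}{\ell}$ uniformly. Given $\bS$, choose
$\bu_1,\dots,\bu_N$ independently, each uniform in $\bS$ with probability
$1-\rho$ and uniform in $\F_q\setminus\bS$ with probability $\rho$. Set
\[
  \vec\bu=(\bu_1,\dots,\bu_N)\ ,\qquad
  \vec\by=(\bu_1-\bu_N,\dots,\bu_{N-1}-\bu_N)\ .
\]
\end{definition}

\begin{lemma}\label{lem:abundance}
There are $c>0$ and $N_0$, depending only on $q,\ell,\rho$, such that for all
$N\ge N_0$ and all $A\in\F_q^{(N-1)\times r}$ of rank $r\ge1$,
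\[
  \frac{H_q(\vec\by A)}{r}\ \ge\ h+\frac{\kappa-e^{-cN}}{N-1}\ .
\]
\end{lemma}

We first deduce the theorem and then prove the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $R=1-h-\eps$ and $N=\lfloor\kappa/\eps-\delta\rfloor+1$. Since
$N>\kappa/\eps-\delta$, all sufficiently small $\eps$ satisfy $R>0$,
$N\ge N_0$ and $e^{-cN}<\delta\eps$. Then
\[
  \kappa-e^{-cN}>\kappa-\delta\eps\ge(N-1)\eps\ ,
\]
so by Lemma~\ref{lem:abundance} the vector $\vec\by$ is abundant at rate $R$.

Let $\cB_n$ consist of the $n\times(N-1)$ matrices whose columns, together with
$\vec0$, are all within distance $\rho$ of a common
$\vec S\in\binom{\F_q}{\ell}^n$. Take $n$ independent copies
$(\bS_t,\vec\bu^{(t)})$ of $(\bS,\vec\bu)$, and let
$\vec\bx_i=(\bu_i^{(t)})_{t\in[n]}$ for $i\in[N]$. The matrix $\bY$ with columns
$\vec\bx_i-\vec\bx_N$, for $i<N$, has independent rows distributed as $\vec\by$.

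The $nN$ events $\bu^{(t)}_i\notin\bS_t$ are independent and each has
probability $\rho$. By the central limit theorem, the probability that all of
$\vec\bx_1,\dots,\vec\bx_N$ are within distance $\rho$ of $(\bS_t)_{t\in[n]}$
tends to $2^{-N}$. When this happens, $\vec0$ and the columns of $\bY$ are
within distance $\rho$ of the translated lists $(\bS_t-\bu_N^{(t)})_{t\in[n]}$.
As $N$ does not depend on $n$, we get $\Pr[\bY\in\cB_n]=\Omega(1)$.

By Lemma~\ref{lem:second}, with probability $1-q^{-\Omega(n)}$ the code contains
a matrix of rank $N-1$ from $\cB_n$. Its columns and $\vec0$ are $N$ distinct
codewords within distance $\rho$ of one tuple of input lists.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:abundance}}\label{subsec:abundance}

For a subspace $W\le\F_q^N$, define
\[
  \vec\bu_W=(\langle\vec w,\vec\bu\rangle)_{\vec w\in W}\ ,\qquad
  f(W)=H_q(\vec\bu_W)\ .
\]
By linearity, $f(W)$ is also the entropy of the inner products of $\vec\bu$ with
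any basis of $W$. Let
\[
  V=\Bigl\{\vec w\in\F_q^N:\sum_iw_i=0\Bigr\}\ ,\qquad
  D=\operatorname{span}\{\vec1\}\ .
\]
The entries of $\vec\by$ are the inner products of $\vec\bu$ with the basis
$(\vec e_i-\vec e_N)_{i<N}$ of $V$. So if $A$ has rank $r$, then
$H_q(\vec\by A)=f(W)$ for some $r$-dimensional $W\le V$. We must therefore bound
$f(W)/\dim W$ from below. The following claim uses only that the law of
$\vec\bu$ is invariant under permutations of the coordinates.

\begin{claim}\label{claim:symmetry}
The minimum $\lambda$ of $f(W)/\dim W$ over nonzero subspaces $W\le V$ is
attained at $W=V$ or at $W=D$.
\end{claim}

\begin{proof}
The variable $\vec\bu_{U+W}$ carries the same information as the pair
$(\vec\bu_U,\vec\bu_W)$, and $\vec\bu_{U\cap W}$ is a function of either member
of the pair. Hence $f$ is submodular:
\[
  f(U+W)-f(U)=H_q(\vec\bu_W|\vec\bu_U)
  \le H_q(\vec\bu_W|\vec\bu_{U\cap W})=f(W)-f(U\cap W)\ .
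\]
Every $W\le V$, including $\{\vec0\}$, has $f(W)\ge\lambda\dim W$. Call $W$
\emph{tight} if equality holds. If $U$ and $W$ are tight then so is $U+W$,
because
\[
  f(U+W)\le\lambda\dim U+\lambda\dim W-\lambda\dim(U\cap W)
  =\lambda\dim(U+W)\ .
\]
So the sum $W^*$ of all tight subspaces is tight, and it is nonzero.
Permutations of the coordinates preserve $V$, $f$ and dimension, so they
preserve $W^*$.

If every vector of $W^*$ is constant, then $W^*=D$. Otherwise some
$\vec w\in W^*$ has $w_i\ne w_j$. Swapping these two coordinates and subtracting
the result from $\vec w$ shows that $(w_i-w_j)(\vec e_i-\vec e_j)\in W^*$. By
invariance $W^*$ then contains every difference of two standard basis vectors,
and so $W^*=V$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:abundance}]
By Claim~\ref{claim:symmetry}, it is enough to prove the stated bound for
$f(V)/(N-1)$ and for $f(D)$.

\medskip\noindent\textbf{The hyperplane $V$.}
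Guess $\bS$ from $\vec\bu$ by taking the $\ell$ most frequent symbols, breaking
ties in a fixed way. Given $\bS$, the count of a symbol in $\bS$ minus the count
of a symbol outside $\bS$ is a sum of $N$ independent $[-1,1]$-valued variables
with mean $\beta=\frac{1-\rho}{\ell}-\frac{\rho}{q-\ell}>0$. By Hoeffding's
inequality and a union bound, the guess is wrong with probability at most
$q^2e^{-\beta^2N/2}$. Fano's inequality now gives
$H_q(\bS|\vec\bu)\le e^{-cN}$ for $c=\beta^2/4$ and all large $N$.

The pair $(\vec\by,\bu_N)$ determines $\vec\bu$, and $H_q(\vec\bu|\bS)=Nh$.
Therefore
\begin{align*}
  f(V)=H_q(\vec\by)\ge H_q(\vec\bu)-1
  &=H_q(\vec\bu|\bS)+H_q(\bS)-H_q(\bS|\vec\bu)-1\\
  &\ge Nh+\log_q\binom q\ell-e^{-cN}-1
   =(N-1)h+\kappa-e^{-cN}\ .
\end{align*}

\medskip\noindent\textbf{The line $D$.}
Let $\theta=q\rho/(q-\ell)\in(0,1)$. Each $\bu_i$ can equivalently be sampled by
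tossing an independent coin: with probability $\theta$ draw it uniformly from
$\F_q$, and otherwise draw it uniformly from $\bS$. Given the coins,
$\sum_i\bu_i$ is uniform as soon as one coin selects $\F_q$. Thus
$f(D)=H_q(\sum_i\bu_i)\ge1-(1-\theta)^N$. This tends to $1$, while the required
bound tends to $h<1$, so the bound holds for all large $N$.
\end{proof}

\begin{remark}
For the theorem as stated in~\cite{RY}, even the estimate for $D$ can be
skipped. With $L=\lfloor\kappa/\eps-\delta\rfloor$, run the proof with an
$N\in\{L,L+1\}$ that is not divisible by the characteristic of $\F_q$. Then
$\vec1\notin V$, so the minimum in Claim~\ref{claim:symmetry} is attained
at~$V$.
\end{remark}

\end{document}
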